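\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Div}{div}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Short proofs of the Leli\`evre--Maurin--Monmarch\'e theorems\\ on the Adaptive Biasing Force algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the three theorems of Leli\`evre, Maurin and Monmarch\'e on the Adaptive Biasing Force method and its projected variant, on the torus, with reaction coordinate $(x,y)\mapsto x$ and a $\mathcal C^1$ force. A positive stationary state is obtained from one truncated fixed point equation. Regular solutions, whose existence is assumed, converge to it exponentially fast in two cases: when the force is conservative, and when the Lipschitz constant in $y$ of its $x$-component is small enough compared with the conditional log-Sobolev constant of the stationary state. Both cases reduce to the same differential inequality, which needs only an $L^2$ estimate on the marginal law. No Harnack or Nash inequality is used. For conservative forces, the proof gives the projected method the same rate as the unprojected one.
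\end{abstract}

\section{Introduction}

Sections~\ref{subsec:setting} and~\ref{subsec:ABF} recall the sampling problem and the two adaptive dynamics. Section~\ref{subsec:noncons} describes the results of \cite{LMM} and the way in which their proofs will be shortened.

\subsection{Setting}\label{subsec:setting}

Let $1\le m\le n$, and write the points of $\IT^n=\IR^n/\IZ^n$ as $(x,y)\in\IT^m\times\IT^{n-m}$. Given a potential $V$ and an inverse temperature $\beta>0$, the overdamped Langevin dynamics with force $-\nabla V$ samples the law proportional to $e^{-\beta V}$. It does so slowly when this law has several modes. Suppose that the slow transitions are described by $x$, which is then called the \emph{reaction coordinate}. The \emph{free energy} and the biased density are
\begin{equation}\label{eq:muA}
A(x)=-\beta^{-1}\ln\int_{\IT^{n-m}}e^{-\beta V(x,y)}\,\dd y,\qquad \mu_A(x,y)=e^{-\beta(V(x,y)-A(x))}.
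\end{equation}
Under $\mu_A$ the variable $x$ is uniform. One would therefore like to add $\nabla A$ to the force, but $A$ is not known in advance.

\subsection{The Adaptive Biasing Force method}\label{subsec:ABF}

The Adaptive Biasing Force (ABF) method \cite{DP,HC} replaces $\nabla A$ by a conditional average under the current law. The projected method (PABF) of \cite{AL} keeps only the gradient part of this average. Both make sense for any force $\F=(\F_1,\F_2):\IT^n\to\IR^m\times\IR^{n-m}$.

To treat them together, let $\PP$ be the identity of $L^2(\IT^m,\IR^m)$ for ABF, and the orthogonal projection onto $\{\nabla\varphi:\varphi\in H^1(\IT^m)\}$ for PABF. The density $\psi_t$ of the process solves
\begin{equation}\label{eq:FP}
\partial_t\psi_t=\beta^{-1}\Delta\psi_t-\Div(b_t\psi_t),\qquad b_t=\F+(B_t,0),\qquad B_t=\PP G_t,
\end{equation}
where
\[
u_t(x)=\int_{\IT^{n-m}}\psi_t(x,y)\,\dd y,\qquad
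G_t(x)=-\frac1{u_t(x)}\int_{\IT^{n-m}}\F_1(x,y)\psi_t(x,y)\,\dd y .
\]

\subsection{The non-conservative case}\label{subsec:noncons}

When $\F$ is not a gradient, \eqref{eq:FP} has in general no explicit equilibrium. Leli\`evre, Maurin and Monmarch\'e \cite{LMM} proved that an equilibrium exists, and that it attracts solutions exponentially fast under a weak coupling condition. They also proved that no such condition is needed when $\F=-\nabla V$. We reprove all three theorems, with two simplifications.

The first concerns existence. The fixed point map of \cite{LMM} passes through the invariant measure of a diffusion with an $L^p$ drift. This requires a linear theory: existence, uniqueness, uniform Harnack bounds, and stability with respect to the drift. We invert only the Laplacian, and replace the denominator $u$ in $G$ by $\max(1,u)$. No lower bound on densities is then needed to find a fixed point. One test function shows that $u\equiv1$ at any fixed point, so that the truncation has no effect.

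The second concerns convergence. The operator $\PP$ is orthogonal for the Lebesgue measure, whereas entropy computations produce the weight $u_t$. In \cite{LMM} the two are compared through the decay of $\|u_t-1\|_\infty$, obtained from a Nash inequality. Small times are then treated separately, and the conservative case also uses a second, weighted projection. We use instead that $G_t$ is bounded. The change of weight then costs an additive error controlled by $\|u_t-1\|_2$, whose decay is immediate. One Gronwall lemma concludes for both algorithms and both theorems.

\medskip
\noindent\textbf{Outline of this paper.} The classical tools and the statements are in Section~\ref{sec:results}. Section~\ref{sec:marginal} contains the estimate on $u_t$, Section~\ref{sec:existence} the construction of a stationary state, and Section~\ref{sec:convergence} the convergence proofs. No result of \cite{LMM} is used.

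\section{Main results}\label{sec:results}

\subsection{Relative entropy and classical tools}\label{subsec:tools}

Unless a measure is indicated, integrals and norms $\|\cdot\|_q$ refer to the Lebesgue measure on the relevant torus. For probability densities $\mu$ and $\nu>0$, set
\[
\Ent(\mu|\nu)=\int\mu\ln\frac\mu\nu,\qquad I(\mu|\nu)=\int\Big|\nabla\ln\frac\mu\nu\Big|^2\mu .
\]
The log-Sobolev inequality $LSI(\rho)$ for $\nu$ means that $2\rho\,\Ent(\mu|\nu)\le I(\mu|\nu)$ for all $\mu$.

We use the Poincar\'e inequality $2\pi\|\varphi-\int\varphi\|_2\le\|\nabla\varphi\|_2$, the compact embedding $W^{1,p}(\IT^d)\subset\mathcal C^0(\IT^d)$ for $p>d$, and the following classical facts.

\begin{itemize}
\item[(a)] \emph{Holley--Stroock perturbation.} A density on $\IT^d$ lying between two positive constants satisfies $LSI(\rho)$, with $\rho>0$ depending only on these constants \cite[Propositions 5.1.6, 5.2.7 and 5.7.5]{BGL}.

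\item[(b)] \emph{Transport inequality.} If $\nu$ satisfies $LSI(\rho)$ and $g$ is $M$-Lipschitz, then
\[
\Big|\int g\mu-\int g\nu\Big|^2\le\frac{2M^2}\rho\,\Ent(\mu|\nu).
\]
This is the dual form \cite{BG} of Herbst's bound \cite[Proposition 5.4.1]{BGL}. It extends to vector-valued $g$ by taking scalar products with unit vectors.

\item[(c)] \emph{Calder\'on--Zygmund inequality} \cite{CZ}. For a vector field $g$ on $\IT^d$, let $\Gamma g$ be the solution with mean zero of $\Delta\Gamma g=\Div g$. Then $\Gamma$ is bounded from $L^q$ to $W^{1,q}$ for $1<q<\infty$.

\item[(d)] \emph{Schaefer's theorem} \cite[Theorem 11.3]{GT}. Let $T$ be a continuous map of a Banach space into itself, which sends bounded sets to relatively compact sets. If the solutions of $\psi=sT(\psi)$, $s\in[0,1]$, form a bounded set, then $T$ has a fixed point.

\item[(e)] \emph{Strong maximum principle} \cite[Theorem 9.6]{GT}. Let $0\le\psi\in W^{2,p}(\IT^n)$ with $p>n$. If $\Delta\psi-b\cdot\nabla\psi\le c\psi$ for a bounded field $b$ and a constant $c\ge0$, then either $\psi>0$ or $\psi\equiv0$.
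\end{itemize}

For PABF one has $\PP=\nabla\Gamma$. Thus, for both algorithms, $\PP$ commutes with derivatives and is bounded on $L^q$ for $1<q<\infty$. It is also an orthogonal projection of $L^2$ which fixes gradients, so that
\begin{equation}\label{eq:P}
\int(\PP g-g)\cdot\nabla\varphi=0\qquad\text{for all } g\in L^2(\IT^m,\IR^m),\ \varphi\in H^1(\IT^m).
\end{equation}

\subsection{Statements of the results}\label{subsec:statements}

In \cite{LMM}, the initial density is smooth with a positive marginal, and a solution regular enough for the entropy computations is assumed to exist. We do not study the Cauchy problem either. The following regularity is enough.

\begin{assu}\label{assu:sol}
The probability densities $(\psi_t)_{t\ge0}$ solve \eqref{eq:FP} weakly. The function $\psi$ is continuous on $[0,\infty)\times\IT^n$, positive for $t>0$, and belongs to $L^2_{\mathrm{loc}}((0,\infty),H^1(\IT^n))$. Moreover $u_0>0$.
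\end{assu}

A \emph{stationary state} $(\psi_\infty,B_\infty)$ is a time-independent solution in this class, together with its bias.

\begin{assu}\label{assu:force}
The force $\F$ is of class $\mathcal C^1$, and $M>0$ is such that $y\mapsto\F_1(x,y)$ is $M$-Lipschitz for every $x\in\IT^m$.
\end{assu}

\begin{rem}
In the February 2021 version of \cite{LMM}, whose numbering we follow, Assumption~2 is printed with $x$ and $y$ exchanged. We regard this as a misprint: the proof of \cite[Lemma 3]{LMM} uses the Lipschitz constant in $y$, in line with hypothesis [H1] of \cite{AL}. The value of $M$ matters only in Theorem~\ref{thm:general}, and we make no claim with the Lipschitz constant in $x$ in its place.
\end{rem}

\begin{theo}\label{thm:existence}
Under Assumption~\ref{assu:force}, for ABF and for PABF, equation \eqref{eq:FP} has a stationary state $(\psi_\infty,B_\infty)$ such that $\psi_\infty$ is positive, of class $\mathcal C^1$, and has marginal $u_\infty\equiv1$. Moreover, there are $R,\rho>0$ such that
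\begin{itemize}
\item[(i)] $\psi_\infty$ satisfies $LSI(R)$;
\item[(ii)] the conditional density $\psi_\infty(x,\cdot)/u_\infty(x)$ satisfies $LSI(\rho)$ for every $x\in\IT^m$.
\end{itemize}
\end{theo}

This gives \cite[Theorem 1]{LMM}. The idea of combining a compactness fixed point theorem with the $L^p$ bound on $\PP$ comes from that paper. Removing a truncation by testing against a positive part is Stampacchia's classical method.

\begin{theo}\label{thm:conservative}
Let $\F=-\nabla V$ with $V\in\mathcal C^2(\IT^n)$, and let $\rho>0$ be such that every $\mu_A(x,\cdot)$ satisfies $LSI(\rho)$. Set $\Lambda=\beta^{-1}\min(8\pi^2,2\rho)$. For ABF and for PABF, under Assumption~\ref{assu:sol}, there is $K>0$ such that, for all $t\ge0$,
\[
\Ent(\psi_t|\mu_A)\le
\begin{cases}
Ke^{-\Lambda t}&\text{if }\rho\ne4\pi^2,\\
K(1+t)^2e^{-\Lambda t}&\text{if }\rho=4\pi^2.
\end{cases}
\]
In particular $\Ent(\psi_t|\mu_A)\le2K(1+\varepsilon^{-2})e^{-(\Lambda-\varepsilon)t}$ for all $\varepsilon>0$ and $t\ge0$. The only stationary state is $(\mu_A,\nabla A)$.
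\end{theo}

The bound with $\varepsilon$ contains \cite[Theorem 2]{LMM}, where the rate for PABF is $\beta^{-1}\min(4\pi^2,2\rho)$. The entropy method for ABF is due to Leli\`evre, Rousset and Stoltz \cite{LRS}. Alrachid and Leli\`evre \cite[Theorem 1]{AL} obtained the rate $\Lambda$, with the same exceptional value of $\rho$, for a modified PABF dynamics in which the projection is weighted by $u_t$. More recently, a partially biased dynamics with a conservative force and a scalar reaction coordinate was studied in \cite{BCCHL}.

\begin{theo}\label{thm:general}
Consider ABF or PABF under Assumptions~\ref{assu:sol} and~\ref{assu:force}. Let $(\psi_\infty,B_\infty)$ be a stationary state, with constants $R,\rho$ as in (i) and (ii) of Theorem~\ref{thm:existence}. If $M\beta<2\rho$, there is $K>0$ such that, for all $t\ge0$,
\[
\Ent(\psi_t|\psi_\infty)\le Ke^{-\Lambda t},\qquad \Lambda=\frac{2R}\beta\Big(1-\frac{M\beta}{2\rho}\Big),
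\]
and there is no other stationary state.
\end{theo}

This is \cite[Theorem 3]{LMM}, with the same threshold and the same rate. We keep from its proof the balance between the two partial Fisher informations, which produces the factor $1-M\beta/(2\rho)$.

\begin{cor}\label{cor:bias}
Under the assumptions of Theorem~\ref{thm:conservative} or Theorem~\ref{thm:general}, the bounds of that theorem also hold for $\|B_t-B_\infty\|_2^2$, with another constant $K$.
\end{cor}

This recovers \cite[Corollary 1]{LMM}, except for conservative ABF with $\rho=4\pi^2$, where we keep a factor $(1+t)^2$ that is absent from the statement given there.

In the proofs we take $\beta=1$. The general case follows by replacing $\F$ with $\beta\F$ and $\psi_t$ with $\psi_{\beta t}$, which multiplies $B$ and $M$ by $\beta$ and leaves $R$ and $\rho$ unchanged. The letter $C$ denotes a constant independent of time, which may change from line to line. We often omit the index $t$.

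\section{Law of the reaction coordinate}\label{sec:marginal}

This section contains the only estimate on the marginal that we need. Since $|G_t|\le\|\F\|_\infty$, the drift $b_t$ is bounded in $L^2$. Assumption~\ref{assu:sol} then gives $\partial_t\psi\in L^2_{\mathrm{loc}}((0,\infty),H^{-1})$. The usual chain rule thus applies here and in Lemma~\ref{lem:entropy}: the quantities that we differentiate are continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. Relations involving derivatives hold for almost every $t$.

\begin{lem}\label{lem:marginal}
Let $N(t)=\|u_t-1\|_2^2$. For all $t\ge0$,
\[
N(t)\le N(0)e^{-8\pi^2t},\qquad \int_t^{t+1}\|\nabla u_s\|_2\,\dd s\le\sqrt{N(0)}\,e^{-4\pi^2t}.
\]
Moreover $N$ is non-increasing, and every stationary state has marginal $u_\infty\equiv1$.
\end{lem}

\begin{proof}
Integrating \eqref{eq:FP} in $y$ gives $\partial_tu=\Delta u-\Div((\PP G-G)u)$. By \eqref{eq:P} and the Poincar\'e inequality,
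\[
N'=-2\|\nabla u\|_2^2+\int(\PP G-G)\cdot\nabla(u^2)=-2\|\nabla u\|_2^2\le-8\pi^2N .
\]
This proves the claims on $N$ and $u_\infty$. It also gives $\int_t^{t+1}\|\nabla u_s\|_2^2\,\dd s\le N(t)/2$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\section{Existence of a stationary state}\label{sec:existence}

We solve a truncated equation, check that the truncation is inactive, and then prove that the solution is positive.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $p=n+1$. For any $\psi\in\mathcal C^0(\IT^n)$, write $\psi^+=\max(\psi,0)$ and define
\[
G_\psi=-\frac{\int\F_1\psi^+\,\dd y}{\max\big(1,\int\psi^+\,\dd y\big)},\qquad
b_\psi=\F+(\PP G_\psi,0),\qquad
T(\psi)=1+\Gamma(b_\psi\psi^+).
\]
The map $\psi\mapsto G_\psi$ is continuous for the uniform norms, and $|G_\psi|\le\|\F\|_\infty$. Hence $\psi\mapsto b_\psi$ is continuous with values in $L^{2p}$, and $\|b_\psi\|_{2p}\le C$ independently of $\psi$. By (c), $T$ is continuous from $\mathcal C^0$ to $W^{1,p}$ and bounded on bounded sets. It is therefore a continuous compact map of $\mathcal C^0(\IT^n)$ into itself.

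\medskip
\noindent\textbf{Step 1: a fixed point.} Suppose that $\psi=sT(\psi)$ with $s\in[0,1]$. Then $\psi\in W^{1,p}$, $\int\psi=s$, and
\begin{equation}\label{eq:weak}
\int\nabla\psi\cdot\nabla\varphi=s\int\psi^+\,b_\psi\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1(\IT^n).
\end{equation}
For $\varphi=\min(\psi,0)$, this reads $\int|\nabla\varphi|^2=0$. So $\varphi$ is constant, and the constant is zero because $\int\psi\ge0$. Thus $\psi\ge0$ and $\|\psi\|_1\le1$. By (c) and H\"older's inequality,
\[
\|\psi\|_\infty\le1+C\|b_\psi\|_{2p}\|\psi\|_{2p}\le1+C\|\psi\|_\infty^{1-1/(2p)} .
\]
This bounds $\|\psi\|_\infty$ independently of $\psi$ and $s$. By (d), $T$ has a fixed point $\psi$. It is a probability density and satisfies \eqref{eq:weak} with $s=1$. Write $G=G_\psi$, $b=b_\psi$ and $u=\int\psi\,\dd y$.

\medskip
\noindent\textbf{Step 2: the marginal is uniform.} For test functions of $x$ alone, \eqref{eq:weak} becomes
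\[
\int\nabla u\cdot\nabla\varphi=\int\big(u\,\PP G-\max(1,u)\,G\big)\cdot\nabla\varphi .
\]
Take $\varphi=(u-1)^+$, which belongs to $H^1\cap L^\infty$. Its gradient vanishes almost everywhere on $\{u\le1\}$, and elsewhere $u=\max(1,u)=1+\varphi$. By \eqref{eq:P},
\[
\int|\nabla\varphi|^2=\int(\PP G-G)\cdot\nabla\Big(\varphi+\frac{\varphi^2}2\Big)=0 .
\]
So $\varphi$ is constant. Since $\int u=1$, this forces $\varphi=0$, and then $u\equiv1$. Hence $G$ is the untruncated conditional average, and $\psi$ is a time-independent weak solution of \eqref{eq:FP}.

\medskip
\noindent\textbf{Step 3: positivity.} We now have $G=-\int\F_1\psi\,\dd y\in W^{1,p}$. As $\PP$ commutes with derivatives, $b\in W^{1,p}\subset L^\infty$, and so $b\psi\in W^{1,p}$. As $\Gamma$ also commutes with derivatives, $\psi=1+\Gamma(b\psi)\in W^{2,p}\subset\mathcal C^1$. Then $G\in\mathcal C^1$, and \eqref{eq:P} shows that $\Div b=\Div\F+\Div G$ is bounded. Consequently
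\[
\Delta\psi-b\cdot\nabla\psi=(\Div b)\psi\le\|\Div b\|_\infty\,\psi,
\]
and $\psi>0$ by (e). Finally, $\psi$ and all its conditional densities $\psi(x,\cdot)$ lie between $\min\psi>0$ and $\max\psi$. Points (i) and (ii) follow from (a).
\end{proof}

\section{Long-time convergence}\label{sec:convergence}

Section~\ref{subsec:intermediate} reduces convergence to one differential inequality. We check this inequality for conservative forces in Section~\ref{subsec:proof2}, and under the condition $M<2\rho$ in Section~\ref{subsec:proof3}. The bias is treated in Section~\ref{subsec:proofcor}.

Fix a stationary state $\psi_\infty$, with conditional average $G_\infty$. Its marginal is uniform by Lemma~\ref{lem:marginal}. Suppose that every $\psi_\infty(x,\cdot)$ satisfies $LSI(\rho)$. For a solution $\psi=\psi_t$, set
\[
f=\frac{\psi}{\psi_\infty},\qquad D=G-G_\infty,\qquad I_x=\int|\nabla_x\ln f|^2\psi,\qquad I_y=\int|\nabla_y\ln f|^2\psi,
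\]
\[
E=\Ent(\psi|\psi_\infty),\qquad S=E+N,\qquad r=\sqrt S\,\|\nabla u\|_2 .
\]
Every error term will be bounded by $Cr$. In particular $N\le r$, by the Poincar\'e inequality.

\subsection{Intermediate results}\label{subsec:intermediate}

The first lemma consists of the standard entropy computations of \cite{LRS,LMM}, with the entropy of the marginal bounded by $N$.

\begin{lem}\label{lem:entropy}
One has
\begin{gather}
E'=-I_x-I_y+\int\PP D\cdot\nabla_x\ln f\;\psi,\label{eq:dE}\\
I_y\ge2\rho(E-N),\qquad \int|D|^2u\le\frac{M^2}{\rho^2}I_y,\label{eq:Iy}\\
\|D\|_\infty\le2\|\F\|_\infty,\qquad\|D\|_2^2\le CS.\label{eq:D}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{eq:FP}, $E'=-\int(\nabla\psi-b\psi)\cdot\nabla\ln f$. Insert the decomposition
\[
\nabla\psi-b\psi=\psi\nabla\ln f+f\,(\nabla\psi_\infty-b_\infty\psi_\infty)-(\PP D,0)\,\psi .
\]
The middle term contributes $-\int(\nabla\psi_\infty-b_\infty\psi_\infty)\cdot\nabla f$, which vanishes by stationarity. This proves \eqref{eq:dE}.

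Let $h(x)=\Ent\big(\psi(x,\cdot)/u(x)\,\big|\,\psi_\infty(x,\cdot)\big)$. Then $E=\int hu+\int u\ln u$, and $0\le\int u\ln u\le\int u(u-1)=N$. Together with the conditional log-Sobolev inequality, and with (b) applied to $\F_1(x,\cdot)$, this gives
\[
E-N\le\int hu\le E,\qquad 2\rho\int hu\le I_y,\qquad |D|^2\le\frac{2M^2}\rho\,h .
\]
The bounds \eqref{eq:Iy} follow. The first bound of \eqref{eq:D} holds because $G$ and $G_\infty$ are averages of $-\F_1$. For the second, multiply $1\le2u+(u-1)^2$ by $|D|^2$ and integrate:
\[
\|D\|_2^2\le\frac{4M^2}\rho E+4\|\F\|_\infty^2N .\qedhere
\]
\end{proof}

The second lemma works with the square root of the entropy, as in \cite{LRS,AL}. As in \cite{LMM}, the dissipation of the marginal is needed only after integration in time.

\begin{lem}\label{lem:gronwall}
Suppose that, for some $a>0$,
\begin{equation}\label{eq:key}
E'\le-aE+Cr .
\end{equation}
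Then $S(t)\le Ce^{-\min(a,8\pi^2)t}$ if $a\ne8\pi^2$, and $S(t)\le C(1+t)^2e^{-8\pi^2t}$ if $a=8\pi^2$.
\end{lem}

\begin{proof}
Since $N'\le0$ and $N\le r$, we have $S'\le-aS+C\sqrt S\,\|\nabla u\|_2$. Therefore
\[
\frac{\dd}{\dd t}\sqrt{1+e^{at}S}\le Ce^{at/2}\|\nabla u\|_2 .
\]
Integrate, and apply Lemma~\ref{lem:marginal} on each interval $[k,k+1]$ with $k$ an integer:
\[
e^{at/2}\sqrt{S(t)}\le\sqrt{1+S(0)}+C\sum_{0\le k\le t}e^{(a/2-4\pi^2)k}.
\]
The sum is bounded if $a<8\pi^2$, is at most $1+t$ if $a=8\pi^2$, and is at most $Ce^{(a/2-4\pi^2)t}$ if $a>8\pi^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conservative}}\label{subsec:proof2}

\begin{proof}
Assumption~\ref{assu:force} holds for some $M$, since $V\in\mathcal C^2$. Differentiating \eqref{eq:muA} gives $\nabla A=\int\nabla_xV\,\mu_A\,\dd y$. As $\PP\nabla A=\nabla A$, the drift associated with $\mu_A$ is $\nabla\ln\mu_A$. So $\psi_\infty=\mu_A$ is stationary, with $G_\infty=B_\infty=\nabla A$. For this choice we have the following identity, which goes back to \cite{LRS}:
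\begin{equation}\label{eq:mean}
\int\nabla_x\ln f\;\psi\,\dd y=\nabla u+\int(\nabla_xV-\nabla A)\,\psi\,\dd y=\nabla u+uD .
\end{equation}
Let $Q=D-\PP D$. In \eqref{eq:dE}, use $-|\nabla_x\ln f|^2\le|D|^2-2D\cdot\nabla_x\ln f$, then \eqref{eq:mean}, then \eqref{eq:P}:
\begin{align*}
E'&\le-I_y+\int|D|^2u+\int(\PP D-2D)\cdot(\nabla u+uD)\\
&=-I_y-\int D\cdot\nabla u-\int Q\cdot D\,u .
\end{align*}
By \eqref{eq:D}, $|\int D\cdot\nabla u|\le Cr$. Since $\PP$ is an orthogonal projection, $\int Q\cdot D=\int|Q|^2$, and hence
\[
-\int Q\cdot D\,u=-\int|Q|^2-\int Q\cdot D\,(u-1)\le\frac14\int|D|^2(u-1)^2\le\|\F\|_\infty^2N .
\]
As $I_y\ge2\rho(E-N)$ and $N\le r$, we obtain \eqref{eq:key} with $a=2\rho$. Lemma~\ref{lem:gronwall} gives the two bounds of the theorem. The form with $\varepsilon$ follows from $(1+t)^2e^{-\varepsilon t}\le2(1+\varepsilon^{-2})$.

Any stationary state is a solution for which $E$ is constant. This constant must be zero, which proves uniqueness.
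\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{subsec:proof3}

\begin{proof}
Set $\theta=M/(2\rho)\in(0,1)$.

\medskip
\noindent\textbf{Step 1: the differential inequality.} The operator $\PP$ is a contraction of $L^2$ and is bounded on $L^4$. With $\|D\|_4^2\le\|D\|_\infty\|D\|_2$, \eqref{eq:D} and the Poincar\'e inequality, this gives
\[
\int\big(|\PP D|^2-|D|^2\big)u\le\int\big(|\PP D|^2-|D|^2\big)(u-1)\le C\|D\|_4^2\,\|u-1\|_2\le Cr .
\]
By \eqref{eq:Iy}, it follows that $\int|\PP D|^2u\le4\theta^2I_y+Cr$. Young's inequality in \eqref{eq:dE}, and then $LSI(R)$, yield
\begin{align*}
E'&\le-I_x-I_y+\theta I_x+\frac1{4\theta}\int|\PP D|^2u\\
&\le-(1-\theta)(I_x+I_y)+Cr\;\le\;-2R(1-\theta)E+Cr .
\end{align*}
This is \eqref{eq:key} with $a=\Lambda$.

\medskip
\noindent\textbf{Step 2: comparison of the rates.} Since $u_\infty\equiv1$, the function $\mu_\delta=(1+\delta\cos2\pi x_1)\psi_\infty$ is a probability density for $|\delta|<1$. As $\delta\to0$,
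\[
\Ent(\mu_\delta|\psi_\infty)=\frac{\delta^2}4+o(\delta^2),\qquad I(\mu_\delta|\psi_\infty)=2\pi^2\delta^2+o(\delta^2).
\]
So $LSI(R)$ forces $R\le4\pi^2$, and $\Lambda=2R(1-\theta)<8\pi^2$. Lemma~\ref{lem:gronwall} therefore gives $E(t)\le S(t)\le Ce^{-\Lambda t}$. Uniqueness follows as in Section~\ref{subsec:proof2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bias}}\label{subsec:proofcor}

\begin{proof}
In both theorems the bounds were obtained for $S$. By \eqref{eq:D},
\[
\|B_t-B_\infty\|_2^2=\|\PP D\|_2^2\le\|D\|_2^2\le CS(t).\qedhere
\]
\end{proof}

\end{document}
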